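# Asymptotically Optimal Energy Allocation and Routing in Rechargeable Sensor Networks Without a Mean Replenishment Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study utility maximization in a static, interference-free rechargeable sensor network with infinite batteries and an unknown time horizon. Chen, Sinha, Shroff and Joo showed that an online scheme can come arbitrarily close to the offline optimum when every replenishment profile has a mean. We replace this hypothesis by a weaker one and determine the rate of convergence. Let $\Delta(T)$ measure the distance of the cumulative harvest from a linear function over the first $T$ slots. For profiles with bounded running averages, a parameter-free distributed scheme is asymptotically optimal whenever $\Delta(T)=o(T)$. Conversely, each such profile that violates the condition rules out asymptotic optimality in a three-node line with a suitable constant-rate relay, even if the future is known. When the rate-power function has finite slope at zero, a centralized online scheme attains a utility gap of $O(\Delta(T)/T)$ for all profiles and all horizons. For every bounded profile, the three-node line with a suitable relay rate gives a matching lower bound on the largest cumulative gap up to time $T$.**

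## I. Introduction

A sensor that harvests energy must decide how fast to spend it before knowing how much more will arrive. In a multi-hop network these decisions are coupled, because a flow needs energy at every node that forwards it. The lifetime of a deployment is usually unknown as well. One therefore seeks a single schedule whose utility at each time $T$ is close to the best utility that could have been planned for that $T$ in hindsight.

Most earlier results rest on a stochastic model. In [3]–[5], Lyapunov methods give near-optimal utility for i.i.d. or Markovian replenishment. Large-battery limits are studied in [6], [7]. The closest work is [1], with journal version [2]. It assumes only that each profile has a finite long-run mean, and shows that a centralized scheme with parameter $\epsilon$ attains at least a fraction $(1-\epsilon)^3$ of the optimum in the limit. No convergence rate is given in [1], and its distributed variant is evaluated by simulation.

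Arbitrary inputs have been considered under other criteria. In [8], the criterion is the competitive ratio for delivery time. In [9], a scheduler is compared with policies of finite lookahead. In [10], regret and backlog $O(W)$ are obtained when the offline optimum balances arrivals and service in every window of known length $W$, and lower bounds are proved for causal policies on worst-case inputs. In [11], a constant fraction of the optimum is obtained for adversarial allocation with replenishable budgets.

In this work, we ask which profiles permit asymptotic optimality in the model of [1], and how fast the optimum can be approached. Both answers depend on the *discrepancy* $\Delta(T)$ of the cumulative harvest from a linear function. The contributions are as follows.

1) We prove asymptotic optimality, with no residual $\epsilon$, for all profiles with bounded running averages and $\Delta(T)=o(T)$. This class strictly contains that of [1]. The scheme is distributed and has no parameters.
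2) We show that, among profiles with bounded running averages, this class cannot be enlarged by a single profile if the guarantee is to hold in every network. The obstruction also applies to noncausal schedules.
3) For rate-power functions with finite slope at zero, we give a centralized online scheme whose cumulative gap is $O(\Delta(T))$ for every profile, with no factor $\log T$. In a three-node line with a suitable relay rate, this order is unavoidable at some time up to $T$, for each bounded profile.

Unlike [10], we need no window length, and our lower bounds hold profile by profile. The scheme in 3) computes centroids of convex bodies, and we do not claim that it has low complexity.

Several ideas are borrowed. The distributed scheme combines the energy rule of [1] with sample-path drift analysis as in [9]. Degeneracy is known to obstruct optimality at all times in dynamic matching [12], and our converse exploits the same effect. Volumes of inflated convex sets at many scales come from contextual search [13], and best responses to central points appear in [14]. We also use updates at doubling times [15], a selection rule of Lepski's type [16], and the counting of scales at which a monotone quantity drops, as in [17]. The new step is to apply these tools to sets of near-optimal energy prices, so that past estimation errors can be corrected at a summable cost.

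Section II gives the model and the two theorems. Section III treats a single node, and Section IV treats networks. Section V gives examples, and Section VI concludes.

## II. System Model

We use the model of [1]. There are $N$ nodes, a set of directed links, and finitely many flows. Flow $s$ has source $f_s$ and destination $d_s\ne f_s$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $a^\pm=\max\{\pm a,0\}$, and scalar operations act on vectors coordinatewise.

Node $i$ harvests $r_i(t)\ge0$ in slot $t$. Put $R_i(t)=\sum_{\tau\le t}r_i(\tau)$ and $\hat r_i(t)=R_i(t)/t$. The node spends $e_i(t)$ subject to
$$0\le e_i(t)\le B_i(t)+r_i(t),\qquad B_i(t+1)=B_i(t)+r_i(t)-e_i(t),\qquad B_i(1)=0. \tag{1}$$
Profiles are deterministic, so the results apply pathwise to random ones.

Spending $e$ allows a node to send $\mu(e)$ units of data. The function $\mu$ is continuous, nondecreasing and strictly concave on $[0,\infty)$, with $\mu(0)=0$. It is therefore strictly increasing, and $\mu'(0)$ may be infinite. Each utility $U_s$ is nondecreasing, strictly concave and continuously differentiable on $[0,\infty)$. We normalize $U_s(0)=0$, and write $U(x)=\sum_sU_s(x^s)$ and $\beta=\max_sU_s'(0)$.

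### A. Problem Formulation

For node capacities $c\ge0$, let $\mathcal F(c)$ be the set of $(x,w)\ge0$ such that
$$\sum_jw_{ij}^d-\sum_jw_{ji}^d-\sum_{s:f_s=i,\,d_s=d}x^s\ge0\quad(i\ne d),\qquad \sum_{j,d}w_{ij}^d\le c_i\quad(\text{all } i). \tag{2}$$
Written in time averages, the offline problem of [1] is
$$\text{Problem }\mathbf A:\quad J^*(T)=\max\Big\{U(x):\ e\text{ satisfies (1)},\ (x,w)\in\mathcal F\Big(\tfrac1T\textstyle\sum_{t\le T}\mu(e(t))\Big)\Big\}.$$

A *schedule* is an infinite sequence of allocations $e(t)$ and delivered amounts $x(t)\ge0$ such that, for every $T$, the average $\bar x(T)=\frac1T\sum_{t\le T}x(t)$ is feasible for Problem A with these allocations. Store-and-forward operation is included, since the transmissions of the data delivered by time $T$ provide a suitable $w$. A schedule may depend on the entire profile. It is *online* if its decisions use only the harvests seen so far.

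The utility and the *cumulative gap* of a schedule are
$$J(T)=U(\bar x(T)),\qquad G(T)=T\,[J^*(T)-J(T)]\ge0.$$
The schedule is *asymptotically optimal* if $G(T)=o(T)$.

**Definition 1** *(Discrepancy):* Let
$$\Delta_i(T)=\min_{z\ge0}\ \max_{t\le T}|R_i(t)-zt|,\qquad \Delta(T)=\sum_i\Delta_i(T).$$
The profile of node $i$ is *steady* if $\sup_t\hat r_i(t)<\infty$ and $\Delta_i(T)=o(T)$.

The discrepancy is nondecreasing in $T$. If $z_i(T)$ denotes a minimizer, then
$$|\hat r_i(t)-z_i(T)|\le\Delta_i(T)/t\qquad(1\le t\le T). \tag{3}$$
A profile with finite mean $\bar r_i$ is steady, because $R_i(t)-\bar r_it=o(t)$. Section V gives a steady profile with no mean.

### B. Main Results

The converse statements use a line network $H(r,z)$ with links $(1,2)$ and $(2,3)$. Node 1 has profile $r$, node 2 harvests $z$ in every slot, and node 3 harvests nothing, so that $\Delta=\Delta_1$. Flow 0 goes from node 1 to node 3, flow 1 from node 1 to node 2, and flow 2 from node 2 to node 3. With $u(x)=x+\ln(1+x)$, the utilities are $U_0=5u$ and $U_1=U_2=u$.

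**Theorem 1:**

(a) If every node has a steady profile, the distributed online scheme *SteadyNet* of Section IV-C is asymptotically optimal.

(b) Suppose that $\hat r(t)\le M$ for all $t$ and that $r$ is not steady. Then there is $z\in[0,M]$ such that no schedule in $H(r,z)$ is asymptotically optimal.

**Theorem 2:** Assume $\mu'(0)<\infty$.

(a) There is an absolute constant $\Gamma$ such that, for every network, all profiles and all $T$, the online Scheme-CE of Section IV-B satisfies
$$J^*(T)-J(T)\le\Gamma\,\beta\mu'(0)\,N\log^2(2N)\,\frac{\Delta(T)}{T}.$$

(b) Suppose that $\hat r(t)\le M$ for all $t$. For every $T$ there is $z\in[0,M]$ such that every schedule in $H(r,z)$ satisfies
$$\max_{t\le2T}G(t)\ge\gamma\,\Delta(T),$$
where $\gamma>0$ depends only on $\mu$ and $M$. If $r(t)\le M$ for all $t$, the maximum may be restricted to $t\le T$.

Thus, for each bounded profile $r$, the best attainable value of $\max_{t\le T}G(t)$ in $H(r,z)$ is $\Theta(\Delta(T))$ for the worst relay rate $z$. This holds with or without knowledge of the future.

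## III. Throughput and Discrepancy: A Single Node Case

We drop the node index in this section. Let $C(T)$ be the maximum of $\sum_{t\le T}\mu(e(t))$ subject to (1).

### A. Upper Bound

At most $R(T)$ units of energy can be spent by time $T$. As in [1], Jensen's inequality gives
$$C(T)\le T\mu(\hat r(T)). \tag{4}$$

### B. Lower Bound

A node *follows a plan* $p(t)\ge0$ if it spends $e(t)=\min\{p(t),B(t)+r(t)\}$. We use the following standard bound on the resulting shortfall.

**Proposition 1:** A node that follows $p$ satisfies
$$\sum_{t\le T}(p(t)-e(t))\le\max_{0\le t\le T}\Big(\sum_{\tau\le t}p(\tau)-R(t)\Big).$$

*Proof:* Let $t\le T$ be the last slot with $e(t)<p(t)$, or $t=0$ if there is none. The battery is empty after slot $t$, so $\sum_{\tau\le t}e(\tau)=R(t)$. No shortfall occurs later. ■

We next show that the optimal throughput can be nearly linear only if the harvest is. For $M>0$, put $m=(\mu(4M)-\mu(3M))/M>0$. Every chord of $\mu$ on $[0,3M]$ has slope at least $m$.

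**Proposition 2:** Suppose either that $\hat r(t)\le M$ for all $t$ and $T'=2T$, or that $r(t)\le M$ for all $t$ and $T'=T$. Let $z\in[0,M]$, and put $\kappa=\mu(z)/z$, with $\kappa=0$ if $z=0$. If $|C(t)-t\mu(z)|\le\delta$ for all $t\le T'$, then
$$\Delta(T)\le\frac2m\Big(1+\frac\kappa m\Big)\delta.$$

*Proof:* If $t\le T'$ and $\hat r(t)<z$, then (4) gives $m(zt-R(t))\le t\mu(z)-t\mu(\hat r(t))\le\delta$. Hence
$$(zt-R(t))^+\le\delta/m\qquad(t\le T'). \tag{5}$$

Now suppose that $R(\tau_0)=z\tau_0+h$ with $h>0$ and $\tau_0\le T$. We construct a plan on a horizon $\tau_1\le T'$ such that, for all $t\le\tau_1$,
$$z\le p(t)\le3M,\qquad \sum_{\tau\le\tau_1}(p(\tau)-z)\ge\frac h2,\qquad \sum_{\tau\le t}p(\tau)-R(t)\le(zt-R(t))^+. \tag{6}$$

*Case $T'=2T$.* Let $n=\lceil h/(z+M)\rceil$ and $\tau_1=\tau_0+n-1$. Since $h\le M\tau_0$, we have $n\le\tau_0$, so $\tau_1\le 2T$. Take $p(t)=z$ for $t<\tau_0$ and $p(t)=(h+z)/n$ for $\tau_0\le t\le\tau_1$. The total excess over $z$ is
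$$h-z(n-1)\ge\frac{hM}{z+M}\ge \frac h2.$$
In particular $p(t)\ge z$. Also $(h+z)/n\le2z+M\le3M$. The whole plan sums to $R(\tau_0)$, which gives the last condition in (6) for $t\ge\tau_0$. For $t<\tau_0$ that condition is immediate.

*Case $T'=T$.* Let $\tau_1=\tau_0$ and $\phi(t)=\min_{t\le\tau\le\tau_0}(R(\tau)-z\tau)^+$. This function is nondecreasing, with $\phi(0)=0$ and $\phi(\tau_0)=h$. If $\phi(t-1)<\phi(t)$, then $\phi(t-1)=(R(t-1)-z(t-1))^+$, so the increment is at most $r(t)\le M$. The plan $p(t)=z+\phi(t)-\phi(t-1)$ satisfies (6), because $\phi(t)\le(R(t)-zt)^+$.

In either case, let the node follow $p$. By Proposition 1 and (5), the total shortfall is at most $\delta/m$, and it is zero if $z=0$. If $z>0$, concavity and $p\ge z$ give
$$\mu(p)-\mu(e)\le\frac{\mu(p)}p(p-e)\le\kappa(p-e).$$
Therefore
$$\tau_1\mu(z)+\delta\ge C(\tau_1)\ge\tau_1\mu(z)+\frac{mh}2-\frac{\kappa\delta}m.$$
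This bound on $h$, together with (5), proves the claim. ■

## IV. Utility and Discrepancy: A Network Case

### A. Upper Bound

Define
$$\Phi(c)=\max\{U(x):(x,w)\in\mathcal F(c)\},\qquad V(e)=\Phi(\mu(e)).$$

**Proposition 3:** The functions $\Phi$ and $V$ are concave and nondecreasing, and $|\Phi(c)-\Phi(c')|\le\beta\|c-c'\|$. Moreover,
$$J^*(T)=\Phi(C(T)/T)\le V(\hat r(T)). \tag{7}$$

*Proof:* The constraints (2) are linear in $(x,w,c)$ and are relaxed when $c$ grows. Hence $\Phi$ is concave and nondecreasing, and so is $V$.

For each destination $d$, every node other than $d$ has nonnegative net outflow under $w^d$. By flow decomposition, a feasible $x$ can therefore be carried on simple paths within the same capacities. A decrease of $c_i$ by $h$ is accommodated by deleting at most $h$ units of path flow, which costs at most $\beta h$. This gives the Lipschitz bound.

Finally, each node in Problem A can maximize its own total capacity independently of the others. Thus (7) follows from (4). ■

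The value $J^*(T)$ is planned for one horizon. The next proposition limits how well a schedule can serve two horizons at once.

**Proposition 4:** Every schedule in $H(r,z)$ satisfies, for $t\le T'$,
$$|C_1(t)-t\mu(z)|\le|C_1(T')-T'\mu(z)|+G(t)+G(T').$$

*Proof:* At horizon $t$, put $c_1=C_1(t)/t$ and $c_2=\mu(z)$. The feasible rates are those $x\ge0$ with $x^0+x^i\le c_i$ for $i=1,2$. Let $y=y(t)$ be given by $y^0=\min\{c_1,c_2\}$ and $y^i=c_i-y^0$.

For feasible $x$, put $\theta=y^0-x^0\ge0$. Then $x^i-y^i\le\theta$ for $i=1,2$. Since $1\le u'\le2$,
$$U(y)-U(x)\ge5\theta+\sum_{i=1}^2\big[(y^i-x^i)^+-2\theta\big]\ge\max_{i=1,2}|x^i-y^i|.$$
Thus $y$ is optimal, and the cumulative deliveries $X^i(t)=t\bar x^i(t)$ obey
$$|X^i(t)-ty^i(t)|\le G(t),\qquad i=1,2. \tag{8}$$
As $X^i$ is nondecreasing, it follows that $ty^i(t)\le T'y^i(T')+G(t)+G(T')$. The quantities $ty^1(t)$ and $ty^2(t)$ are the positive and negative parts of $C_1(t)-t\mu(z)$, which proves the claim. ■

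*Proof of Theorem 1(b):* Choose $\epsilon>0$ and $T_n\to\infty$ with $\Delta_1(T_n)\ge\epsilon T_n$. By (4), we may pass to a subsequence along which $C_1(2T_n)/(2T_n)\to\mu(z)$ for some $z\in[0,M]$.

Suppose that a schedule in $H(r,z)$ has $G(t)=o(t)$. Proposition 4 then gives $\max_{t\le2T_n}|C_1(t)-t\mu(z)|=o(T_n)$. Since $z$ is fixed, Proposition 2 gives $\Delta_1(T_n)=o(T_n)$, a contradiction. ■

*Proof of Theorem 2(b):* Take $T'$ as in Proposition 2, and choose $z\in[0,M]$ with $\mu(z)=C_1(T')/T'$. By Proposition 4, Proposition 2 applies with $\delta=2\max_{t\le T'}G(t)$. Since $\kappa\le\mu'(0)$, the claim holds with $\gamma=m^2/[4(m+\mu'(0))]$. ■

### B. Lower Bound

In this subsection $L=\beta\mu'(0)<\infty$, so $V$ is $L$-Lipschitz. We normalize $V$ and extend it to $\mathbb R^N$ by
$$F(a)=\frac{V(a^+)}L-\|a^-\|=\max_{e\ge0,\ e\ge a}\Big[\frac{V(e)}L-\sum_i(e_i-a_i)\Big].$$
The first expression shows that $F$ is nondecreasing and 1-Lipschitz. The second shows that it is concave. Hence $F$ has supergradients everywhere, and they lie in $Q=[0,1]^N$.

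For $\eta\ge0$, define the set of *$\eta$-optimal prices* at $b$ by
$$P(b,\eta)=\{\lambda\in Q:\ F(a)\le F(b)+\lambda\cdot(a-b)+\eta\ \text{ for all }a\}.$$
It is nonempty, compact and convex, and it grows with $\eta$. Furthermore,
$$P(b,\eta)\subseteq P(b',\eta+\|b-b'\|). \tag{9}$$
Indeed, if $\lambda\in Q$ and $\lambda'\in P(b',0)$, then $F(b)-F(b')-\lambda\cdot(b-b')\le(\lambda'-\lambda)\cdot(b-b')\le\|b-b'\|$.

We now describe Scheme-CE (centroids and extrapolation). Let $t_k=2^k$ and $\alpha_j=2^{-j}/N$. Frame $k\ge0$ consists of the slots $t_k<t\le t_{k+1}$. Set $a(1)=b_{-1}=r(1)$. The first three steps are performed at the end of slot $t_k$, and the last two in every slot.

- *Measurement:* Let $D_k$ be the least number $2^n$, $n\in\mathbb Z$, that is at least $\Delta(t_k)$, with $D_k=0$ if $\Delta(t_k)=0$. Put $\rho_k=D_k/t_k$ and
$$P_k=P(\hat r(t_k),9\rho_k),\qquad |v|_k=\max_{\lambda,\lambda'\in P_k}(\lambda-\lambda')\cdot v.$$
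Note that $|\cdot|_k$ is a seminorm and that $|v|_k\le\|v\|$.

- *Candidate rates:* Let $b_{k,0}=\hat r(t_k)$. For $1\le j\le k$, let $\lambda_{k,j}$ be the centroid of $P_k+\alpha_jQ$, and choose
$$b_{k,j}\in\arg\max\{F(b)-\lambda_{k,j}\cdot b:\ \|b-\hat r(t_k)\|\le\rho_k\}. \tag{10}$$

- *Selection:* Let $b_k=b_{k,j^*}$, where $j^*$ is the largest index in $\{0,\dots,k\}$ such that
$$|b_{k,j}-b_{k,j-1}|_k\le81\cdot2^{-j}\rho_k\qquad\text{for all }1\le j\le j^*. \tag{11}$$
Throughout frame $k$, set $a(t)=a_k=2b_k-b_{k-1}$.

- *Energy allocation:* Node $i$ follows the plan $a_i(t)^+$.

- *Routing:* Use a point of $\mathcal F(\mu(e(t)))$ with $U(x(t))=V(e(t))$, as in [1].

The extrapolation $2b_k-b_{k-1}$ makes the cumulative plan equal to $t_{k+1}b_k$ at the end of frame $k$, so earlier estimation errors do not accumulate. The cost of this correction is
$$\ell_k=t_k\,[2F(b_k)-F(b_{k-1})-F(a_k)]\ge0.$$
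Since $F$ may have corners, a careless choice of $b_k$ can incur a cost of order $\Delta$ in a constant fraction of the frames (see Section V). The rules (10) and (11) prevent this.

**Proposition 5:** There is an absolute constant $\Gamma_0$ such that, for every $K\ge0$,
$$\sum_{k=0}^K\ell_k\le\Gamma_0\,N\log^2(2N)\,\Delta(t_K).$$

The proof is in Appendix A.

*Proof of Theorem 2(a):* The scheme is optimal at $T=1$. For $T\ge2$, choose $K$ with $t_K<T\le t_{K+1}$, and write $z=z(T)$ and $\Delta=\Delta(T)$. For $0\le k\le K$ we have $D_k\le2\Delta$, so (3) gives $\|b_k-z\|\le3\Delta/t_k$. Also $b_{-1}=b_0$. Thus
$$t_k\|b_{k-1}-z\|\le6\Delta\quad(0\le k\le K+1),\qquad t_K\|a_K-z\|\le12\Delta. \tag{12}$$

We first bound the energy shortfall. Let $A(t)=\sum_{\tau\le t}a(\tau)$. By induction, $A(t_k)=t_kb_{k-1}$. The vector $A(t)-tz$ is affine in $t$ on each interval $[t_k,t_{k+1}]$, so (12) bounds its norm by $6\Delta$ for $t\le T$. Hence
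$$|A_i(t)-R_i(t)|\le6\Delta+\Delta_i(T)\qquad(t\le T).$$
Apply Proposition 1 to the plan $a_i^+=a_i+a_i^-$ and sum over $i$. This gives
$$\sum_{t\le T}\|a(t)^+-e(t)\|\le\sum_{t\le T}\|a(t)^-\|+(6N+1)\Delta.$$
By Jensen's inequality and the Lipschitz property of $V$,
$$\frac{TJ(T)}L\ge\sum_{t\le T}\frac{V(e(t))}L\ge\sum_{t\le T}F(a(t))-(6N+1)\Delta. \tag{13}$$

We next evaluate the plan. The identities $t_kF(a_k)=t_{k+1}F(b_k)-t_kF(b_{k-1})-\ell_k$ telescope to
$$\sum_{t\le T}F(a(t))=t_KF(b_{K-1})+(T-t_K)F(a_K)-\sum_{k<K}\ell_k.$$
We have $T-t_K\le t_K$ and $T\|\hat r(T)-z\|\le\Delta$. By (12), the right side is therefore at least $TF(\hat r(T))-19\Delta-\sum_{k<K}\ell_k$. Combining this with (7) and (13), we obtain
$$G(T)\le L\Big[(6N+20)\Delta+\sum_{k<K}\ell_k\Big].$$
Proposition 5 completes the proof. ■

### C. Distributed Algorithm Based on Back-Pressure

For asymptotic optimality alone, a simpler scheme suffices, and $\mu'(0)$ may be infinite. Node $i$ keeps a first-in first-out queue of length $q_i^d(t)$ for each destination $d$. All queues start empty, and $q_d^d=0$. In slot $t$, *SteadyNet* acts as follows.

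- *Energy allocation:* Node $i$ follows the plan $\hat r_i(t)$.
- *Admission:* Source $s$ admits the amount $y^s(t)\in[0,\mu(e_{f_s}(t))]$ that maximizes $t^{1/3}U_s(y)-q_{f_s}^{d_s}(t)\,y$.
- *Routing:* Node $i$ chooses rates $w_{ij}^d(t)\ge0$ of total at most $\mu(e_i(t))$ to maximize $\sum_{j,d}w_{ij}^d(t)\,(q_i^d(t)-q_j^d(t))$. It transmits at these rates to the extent that it holds data.

Each slot needs one exchange of queue lengths between neighbors. Only delivered data count toward $J(T)$.

**Proposition 6:** Suppose that $\hat r_i(t)\le M$ for all $i$ and $t$. Under *SteadyNet*,
$$J^*(T)-J(T)\le\Gamma_1T^{-1/3}+\beta\sum_i\mu\Big(4\sqrt{2M\Delta_i(T)/T}+2\Delta_i(T)/T\Big),$$
where $\Gamma_1$ depends only on the network, its flows, $\beta$ and $\mu(M)$.

The proof is in Appendix B. For steady profiles the right side tends to zero, which proves Theorem 1(a).

## V. Examples

*A steady profile without a mean.* Let $r(t)=2+\sin(\ln\ln(t+2))$. For each $\epsilon>0$, the difference $r(t)-r(T)$ tends to zero uniformly over $\epsilon T\le t\le T$. Thus $\sum_{t\le T}|r(t)-r(T)|=o(T)$. It follows that $r$ is steady and that $\hat r(T)-r(T)\to0$. The running average has lower limit 1 and upper limit 3, so Theorem 1(a) applies while the hypothesis of [1] fails.

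*Convergence rates.* Assume $\mu'(0)<\infty$ from here on. A finite sum of periodic profiles has $\Delta(T)=O(1)$, so Scheme-CE has utility gap $O(1/T)$ without knowing the periods. For i.i.d. harvests with finite variance, Doob's inequality gives $\mathbb E\,\Delta(T)=O(\sqrt T)$. The same scheme then has expected utility gap $O(T^{-1/2})$.

*Comparison with the scheme of [1].* Take one link with $r(1)=0$ and $r(t)=1$ for $t\ge2$, so that $\Delta(T)\le1$. The optimum spends 1 in each slot $t\ge2$. The scheme of [1] spends at most $(1-\epsilon)(1-1/t)$, and so loses $\Omega(\max\{\epsilon,1/t\})$ units of throughput in slot $t$. Its cumulative gap is $\Omega(\epsilon T+\log T)$, which is unbounded even for $\epsilon=0$. Scheme-CE has $G(T)=O(1)$.

*Extrapolation alone is not enough.* In $H(r,1)$, let $R_1(t)=t+1$ when $t=2^k$ with $k$ odd, and let $R_1(t)=t$ otherwise. Again $\Delta(T)\le1$. Suppose that (10) and (11) are replaced by $b_k=\hat r(t_k)$. In every even frame $k\ge2$, node 1 plans $1-2/t_k$ while node 2 spends 1. Flow 2 then receives at least $t_k[\mu(1)-\mu(1-2/t_k)]=\Omega(1)$ units in that frame. Its optimal rate is zero at every horizon, since $C_1(T)\ge T\mu(1)$. By (8), $G(T)=\Omega(\log T)$.

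## VI. Conclusion

Among profiles with bounded running averages, sublinear discrepancy is the exact condition for a guarantee of asymptotic optimality that holds in every network and allows constant profiles. A distributed scheme provides this guarantee. When $\mu'(0)<\infty$, a centralized online scheme keeps the cumulative gap proportional to the discrepancy, and the three-node line shows that this order cannot be improved in general. Particular networks may allow more profiles or faster convergence. We leave open the best dependence on $N$, and whether a distributed scheme of low complexity can attain the rate of Theorem 2.

## Appendix A: Proof of Proposition 5

We use two facts about a convex body $Y\subset\mathbb R^N$ with nonempty interior.

- **(G1)** Every closed half-space that contains the centroid of $Y$ contains at least a fraction $\exp(-1)$ of its volume. This is Grünbaum's theorem [18].
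- **(G2)** If $\lambda\mapsto\lambda\cdot v$ has a range of length $\omega>0$ on $Y$, then the part of $Y$ on which it lies in an interval of length $h$ has at most a fraction $Nh/\omega$ of the volume.

To see (G2), scale $v$ to Euclidean length one. Over any section of $Y$ orthogonal to $v$, the body contains two cones whose heights sum to $\omega$. Each such section therefore has $(N-1)$-dimensional volume at most $N\operatorname{vol}(Y)/\omega$.

*Step 1: A crude bound.* Take $\lambda\in P(b_{k-1},0)$ and $\lambda'\in P(a_k,0)$. Since $a_k-b_k=b_k-b_{k-1}$,
$$F(b_k)-F(b_{k-1})\le\lambda\cdot(b_k-b_{k-1}),\qquad F(b_k)-F(a_k)\le-\lambda'\cdot(b_k-b_{k-1}).$$
Adding these gives
$$\ell_k\le t_k\,(\lambda-\lambda')\cdot(b_k-b_{k-1}). \tag{14}$$
We have $\ell_0=0$. For $k\ge1$, (3) and $D_{k-1}\le D_k$ give $\|b_k-z(t_k)\|\le2\rho_k$ and $\|b_{k-1}-z(t_k)\|\le4\rho_k$. Hence
$$\ell_k\le6D_k. \tag{15}$$
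In particular, frames with $D_k=0$ cost nothing.

Split the remaining indices in $\{0,\dots,K\}$ into maximal intervals on which $D_k$ is constant. Fix one such interval $I=\{k_0,\dots,k_1\}$, with $D_k=D$, and let $z=z(t_{k_1})$. For $k\in I$, (3) gives
$$\rho_k=D2^{-k},\qquad\|z-\hat r(t_k)\|\le\rho_k. \tag{16}$$
Thus $z$ is feasible in (10) throughout $I$.

*Step 2: The price sets at $z$ rarely shrink.* For $j\ge1$, let
$$\nu_j(\eta)=\operatorname{vol}\big(P(z,\eta)+\alpha_jQ\big)\in[\alpha_j^N,(1+\alpha_j)^N].$$
For $k\in I$, call $(k,j)$ *flat* if $\nu_j(\alpha_j\rho_k)\ge\frac34\nu_j(10\rho_k)$. Let $j_k$ be the largest $j\in\{0,\dots,k\}$ such that $(k,1),\dots,(k,j)$ are all flat.

Fix $j$, and put $n_j=j+4+\lceil\log_2N\rceil$. The sequence $g(k)=\log_2\nu_j(10D2^{-k})$, defined for all $k\ge0$, is nonincreasing. Its total decrease is at most $N\log_2(1+N2^j)\le Nn_j$. Therefore
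$$\sum_{k\ge0}[g(k)-g(k+n_j)]\le Nn_j^2.$$
Since $10\cdot2^{-n_j}\le\alpha_j$, each $k\in I$ for which $(k,j)$ is not flat contributes more than $\log_2(4/3)>1/3$ to this sum. There are at most $3Nn_j^2$ such indices.

For each $k\in I$, either $j_k=k$ or $(k,j_k+1)$ is not flat. Hence
$$\sum_{k\in I}2^{-j_k}\le2+\sum_{j\ge1}2^{1-j}\cdot3Nn_j^2=O\big(N\log^2(2N)\big). \tag{17}$$

*Step 3: Flatness makes the estimate accurate in $|\cdot|_k$.* We claim that
$$|b_{k,j}-z|_k\le27\cdot2^{-j}\rho_k\qquad(k\in I,\ 0\le j\le j_k). \tag{18}$$
For $j=0$ this follows from (16). For $j\ge1$, write $\alpha=\alpha_j$, $\rho=\rho_k$, $\bar\lambda=\lambda_{k,j}$ and $v=b_{k,j}-z$. We have $\|v\|\le2\rho$, and we may assume $v\ne0$. Set
$$X=P(z,\alpha\rho)+\alpha Q,\qquad Y=P_k+\alpha Q.$$
By (9) and (16), $P(z,\alpha\rho)\subseteq P_k\subseteq P(z,10\rho)$. So $X\subseteq Y$, and flatness gives $\operatorname{vol}(X)\ge\frac34\operatorname{vol}(Y)$.

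For $\lambda\in P(z,\alpha\rho)$, the definition of $P$ and the optimality of $b_{k,j}$ in (10) give
$$\lambda\cdot v\ge F(b_{k,j})-F(z)-\alpha\rho\ge\bar\lambda\cdot v-\alpha\rho.$$
Adding an element of $\alpha Q$ changes $\lambda\cdot v$ by at most $\alpha\|v\|\le2\alpha\rho$. Thus $\lambda\cdot v\ge\bar\lambda\cdot v-3\alpha\rho$ on $X$.

By (G1), the inequality $\lambda\cdot v\le\bar\lambda\cdot v$ holds on at least a fraction $\exp(-1)$ of $Y$. The slab
$$\bar\lambda\cdot v-3\alpha\rho\le\lambda\cdot v\le\bar\lambda\cdot v$$
therefore holds at least a fraction $\exp(-1)-\frac14>\frac19$ of $Y$. By (G2), the range of $\lambda\cdot v$ on $Y$ has length at most $27N\alpha\rho=27\cdot2^{-j}\rho$. Since $P_k\subseteq Y$, (18) follows.

By (18) and the triangle inequality, the test (11) is passed for all $j\le j_k$. Hence $j^*\ge j_k$. Using (18) at $j_k$ and (11) for $j_k<j\le j^*$, we obtain
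$$|b_k-z|_k\le27\cdot2^{-j_k}\rho_k+\sum_{j>j_k}81\cdot2^{-j}\rho_k=108\cdot2^{-j_k}\rho_k. \tag{19}$$

*Step 4: Summation.* Let $k_0<k\le k_1$. By (16),
$$\|b_k-z\|\le2\rho_k,\qquad\|b_{k-1}-z\|\le4\rho_k,\qquad\|a_k-z\|\le8\rho_k.$$
By (9), the prices $\lambda,\lambda'$ in (14) belong to $P(z,8\rho_k)$. By (9) and (16), this set is contained in both $P_k$ and $P_{k-1}$. Hence (14) and (19) give
$$\ell_k\le t_k\big(|b_k-z|_k+|b_{k-1}-z|_{k-1}\big)\le108D\,\big(2^{-j_k}+2\cdot2^{-j_{k-1}}\big).$$
Using (15) for $k_0$, and then (17),
$$\sum_{k\in I}\ell_k\le6D+324D\sum_{k\in I}2^{-j_k}=O\big(N\log^2(2N)\big)\,D.$$
The values of $D$ on different intervals are distinct powers of two. Their sum is at most $2D_K\le4\Delta(t_K)$, and the proposition follows. ■

## Appendix B: Proof of Proposition 6

*Energy.* By (3), for $t\le T$,
$$|\hat r_i(t)-\hat r_i(T)|\le\min\{M,2\Delta_i(T)/t\}\le\sqrt{2M\Delta_i(T)/t}.$$
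Hence $\sigma_i:=\sum_{t\le T}|\hat r_i(t)-\hat r_i(T)|\le2\sqrt{2M\Delta_i(T)\,T}$. For $t\le T$ we also have
$$\sum_{\tau\le t}\hat r_i(\tau)-R_i(t)=\sum_{\tau\le t}[\hat r_i(\tau)-\hat r_i(T)]+t[\hat r_i(T)-\hat r_i(t)]\le\sigma_i+2\Delta_i(T).$$
Proposition 1 now gives $\sum_{t\le T}|e_i(t)-\hat r_i(T)|\le2\sigma_i+2\Delta_i(T)$.

Concavity and $\mu(0)=0$ imply $|\mu(a)-\mu(b)|\le\mu(|a-b|)$. By Proposition 3 and Jensen's inequality,
$$J^*(T)-\frac1T\sum_{t\le T}V(e(t))\le\beta\sum_i\mu\Big(\frac{2\sigma_i+2\Delta_i(T)}T\Big). \tag{20}$$

*Data.* For $i\ne d$, put
$$\mathrm{out}_i^d=\sum_jw_{ij}^d(t),\qquad \mathrm{in}_i^d=\sum_jw_{ji}^d(t)+\sum_{s:f_s=i,\,d_s=d}y^s(t).$$
Then $q_i^d(t+1)\le(q_i^d(t)-\mathrm{out}_i^d)^++\mathrm{in}_i^d$. All rates are bounded, because $e_i(t)\le M$. With $\Psi(t)=\frac12\sum_{i,d}q_i^d(t)^2$, squaring gives
$$\Psi(t+1)-\Psi(t)\le\Gamma_2-\sum_{i\ne d}q_i^d(t)\,(\mathrm{out}_i^d-\mathrm{in}_i^d),$$
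where $\Gamma_2$ depends only on the network, its flows and $\mu(M)$.

The admission and routing rules jointly maximize
$$t^{1/3}U(y)+\sum_{i\ne d}q_i^d(t)\,(\mathrm{out}_i^d-\mathrm{in}_i^d).$$
An optimal point of $\mathcal F(\mu(e(t)))$ is among the available choices, since (2) implies $x^s\le\mu(e_{f_s}(t))$. Again by (2), its value is at least $t^{1/3}V(e(t))$. Consequently,
$$t^{-1/3}[\Psi(t+1)-\Psi(t)]\le\Gamma_2t^{-1/3}+U(y(t))-V(e(t)).$$
Sum over $t\le T$. Since $\Psi\ge0$, $\Psi(1)=0$ and $t^{-1/3}$ is decreasing,
$$T^{-1/3}\Psi(T+1)+\sum_{t\le T}V(e(t))\le\sum_{t\le T}U(y(t))+\tfrac32\Gamma_2T^{2/3}. \tag{21}$$

The right side is $O(T)$ and $V\ge0$, so $\Psi(T+1)=O(T^{4/3})$. The data admitted but not delivered by time $T$ therefore total $O(T^{2/3})$. By the Lipschitz property of $U$, Jensen's inequality and (21),
$$J(T)\ge\frac1T\sum_{t\le T}U(y(t))-O(T^{-1/3})\ge\frac1T\sum_{t\le T}V(e(t))-O(T^{-1/3}).$$
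Together with (20), this proves the proposition. ■

## References

[1] S. Chen, P. Sinha, N. B. Shroff, and C. Joo, "A Simple Asymptotically Optimal Energy Allocation and Routing Scheme in Rechargeable Sensor Networks," in *Proc. IEEE INFOCOM*, 2012.

[2] S. Chen, P. Sinha, N. B. Shroff, and C. Joo, "A Simple Asymptotically Optimal Joint Energy Allocation and Routing Scheme in Rechargeable Sensor Networks," *IEEE/ACM Trans. Networking*, vol. 22, no. 4, pp. 1325–1336, 2014.

[3] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Control of Wireless Networks with Rechargeable Batteries," *IEEE Trans. Wireless Communications*, vol. 9, no. 2, pp. 581–593, 2010.

[4] L. Huang and M. J. Neely, "Utility Optimal Scheduling in Energy Harvesting Networks," arXiv:1012.1945.

[5] H. Yu and M. J. Neely, "Learning Aided Optimization for Energy Harvesting Devices with Outdated State Information," arXiv:1801.03572.

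[6] R. Srivastava and C. E. Koksal, "Basic Performance Limits and Tradeoffs in Energy Harvesting Sensor Nodes with Finite Data and Energy Storage," arXiv:1009.0569.

[7] N. Zlatanov, R. Schober, and Z. Hadzi-Velkov, "Asymptotically Optimal Power Allocation for Energy Harvesting Communication Networks," arXiv:1308.2833.

[8] R. Vaze and S. R. B. Pillai, "Online Energy Harvesting Problem Over an Arbitrary Directed Acyclic Graph Network," arXiv:1908.10003.

[9] M. J. Neely, "Universal Scheduling for Networks with Arbitrary Traffic, Channels, and Mobility," in *Proc. IEEE CDC*, 2010.

[10] Q. Liang and E. Modiano, "Network Utility Maximization in Adversarial Environments," arXiv:1712.08672.

[11] E. F. Chiefari, F. E. Stradi, and A. Marchesi, "Online Resource Allocation with Replenishable Budgets," arXiv:2609.35384.

[12] S. Kerimov, I. Ashlagi, and I. Gurvich, "Dynamic Matching: Characterizing and Achieving Constant Regret," *Management Science*, 2024.

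[13] A. Liu, R. Paes Leme, and J. Schneider, "Optimal Contextual Pricing and Extensions," arXiv:2003.01703.

[14] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider, "Contextual Recommendations and Low-Regret Cutting-Plane Algorithms," in *Proc. NeurIPS*, 2021.

[15] S. Agrawal, Z. Wang, and Y. Ye, "A Dynamic Near-Optimal Algorithm for Online Linear Programming," arXiv:0911.2974.

[16] O. V. Lepskii, "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, vol. 35, pp. 454–466, 1991.

[17] J. Cheeger and A. Naber, "Lower Bounds on Ricci Curvature and Quantitative Behavior of Singular Sets," *Inventiones Mathematicae*, vol. 191, pp. 321–339, 2013.

[18] B. Grünbaum, "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes," *Pacific Journal of Mathematics*, vol. 10, pp. 1257–1261, 1960.
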